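# Compressed Sensing Performance Analysis from a Single Reconstruction with an Unknown Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica analyses of compressed sensing give the LASSO and the zero-norm estimator the same expression for the energy of the error. This suggests asking whether the performance of a maximum a posteriori (MAP) estimator can be found from one reconstruction, without knowing its penalty. We answer this for right-rotationally invariant matrices with bounded spectrum, Gaussian noise of known variance, and reconstructions of bounded power. The penalty need not be convex or separable.

In the undersampled large system limit without spectral outliers, we determine all error spectra of MAP estimators whose residual does not vanish. Each is given by one number and one measure, and the replica symmetric and one-step expressions correspond to measures with one and two atoms. The proof uses Loewner's theorem and no replica ansatz.

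We then give a closed formula for the mean square error in terms of the matrix, the measurements and the reconstruction. For nonzero signal and noise it is consistent outside three observable degenerate cases. In each of these cases no formula works for all penalties. Outside them, the measure can also be recovered if the limiting spectrum is infinite.

## 1 Introduction

*Someone hands us a reconstruction and does not say which penalty produced it. Can we tell how far it is from the signal? Can we tell whether replica symmetry was broken?* The first question seems to need the signal, because part of the error lies in the null space of the measurement matrix. The second seems to need two replicas. We show that one reconstruction is generally enough for both.

In compressed sensing (CS), a vector $x^0\in\mathbb R^N$ is estimated from $M<N$ measurements
$$y=Ax^0+\sigma w,\qquad w\sim\mathcal N(0,I_M).\tag{1.1}$$
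Tesfamicael, Godana and Barzideh [1], following [2, 3], studied MAP estimators for this model with the replica symmetric (RS) and one-step replica symmetry breaking (1RSB) ansatz. Their Propositions 3 and 4 assign the same formula to the LASSO and to the zero-norm estimator. The penalty enters only through a few macroscopic variables. This coincidence is our starting point.

Most earlier work predicts performance from a known penalty and signal law. Bereyhi, Müller and Schulz-Baldes [4] carry the replica calculation to any number of breaking steps. There are proofs for convex penalties [5], and for non-convex penalties with Gaussian matrices under a stability condition [6]. A variational formula for orthogonally invariant Ising spin glasses appears in [7]. Spectral signatures of symmetry breaking in matrices built from two replicas are studied in [8].

Other work estimates the error from the data. For Gaussian matrices, see [9] on the LASSO and [10] on convex penalties. The closest results to ours are those of Li and Sur [11] and of Luo, Li and Sur [12]. They allow rotationally invariant matrices, with a known separable convex penalty and the ridge penalty respectively. For non-convex penalties, the approximate cross-validation formula of [13] is restricted to the RS phase. The method of [14] covers best subset selection, but it reruns the estimator on perturbed data and estimates the in-sample prediction error.

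The results below need neither convexity, replica symmetry, knowledge of the penalty, nor a second run.

Section 2 describes the estimators, and Section 3 states the results. Section 4 applies them to the example of [1], and Section 5 concludes. The proofs are in the appendices.

## 2 Bayesian Framework with an Unknown Penalty

### 2.1 MAP estimation

Let $A=A_0O$, where $A_0$ is deterministic and $O$ is Haar orthogonal and independent of $w$. Put
$$J=A^TA,\qquad K=AA^T,\qquad \rho=\|x^0\|^2/N.$$
Throughout, $B\ge1$ is a constant such that $\|K\|,\sigma,\rho\le B$ and $\operatorname{tr}K\ge N/B$. The Hamiltonian is
$$\mathcal H(x)=\tfrac12\|y-Ax\|^2+f(x).\tag{2.1}$$
Here $f:\mathbb R^N\to(-\infty,\infty]$ is any function that is bounded below and finite somewhere on the ball $\mathcal B=\{\|x\|^2\le BN\}$. This covers the linear, LASSO and zero-norm estimators, and all discrete alphabets. The signal and the penalty are deterministic. Random choices of $A_0,x^0,f$ independent of $(O,w)$ are covered by conditioning.

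An *$\varepsilon$-minimizer* is a point $x\in\mathcal B$ with $\mathcal H(x)\le\inf_{\mathcal B}\mathcal H+\varepsilon N$. Any MAP estimate lying in $\mathcal B$ is a $0$-minimizer. Write $r=y-Ax$ for the residual. For $k\ge0$ define the observable quantities
$$m_k=\frac{\operatorname{tr}K^k}{N},\qquad e_k=\frac{y^TK^kr}{N}-\sigma^2m_k,\tag{2.2}$$
and the unobservable ones
$$P_k=\frac{(x-x^0)^TJ^k(x-x^0)}{N},\qquad W_k=\frac{\sigma w^TAJ^k(x-x^0)}{N}.\tag{2.3}$$
The mean square error (MSE) is $P_0$, and the energy of the error is $P_1$.

### 2.2 The large system limit

In this limit $B$ and $\sigma$ are fixed, $\rho$ converges, and $M/N\to m_0\in(0,1)$. We use the same letters for quantities and their limits. The eigenvalue distribution of $J$ converges to
$$\mu=(1-m_0)\delta_0+\mu_+,\qquad \operatorname{supp}\mu_+\subset[1/B,B].$$
The largest distance from an eigenvalue of $K$ to $\operatorname{supp}\mu_+$ tends to zero. Gaussian matrices satisfy these assumptions. The penalties may depend on $N$ in any way.

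Let $\hat x$ be any measurably chosen $\varepsilon_N$-minimizer, where $\varepsilon_N\to0$. Its statistics $Z_N=(P_k,W_k,e_k)_{k\ge0}$ are tight in the product topology, but they need not converge. A *limit point* is a point all of whose neighbourhoods have probability bounded away from zero along one subsequence. By tightness, $Z_N$ approaches the set of limit points in probability.

Since $\|r\|^2/N=\sigma^2m_0-2W_0+P_1+o_P(1)$, we call a limit point *non-interpolating* if
$$\sigma^2m_0-2W_0+P_1>0.$$

## 3 A Statistical Physics Analysis without an Ansatz

The first result lists all the ways in which the error can be spread over the eigenvalues $t$ of $J$.

**Proposition 1.** *In the large system limit, every non-interpolating limit point has the form*
$$P_k=\int t^k\varphi(t)\,\mu(dt),\qquad W_k=\int\frac{\sigma^2\theta\,t^{k+1}}{1+\theta t}\,\mu(dt),\tag{3.1}$$
$$\varphi(t)=\frac{\sigma^2\theta^2t}{(1+\theta t)^2}+\int_{[0,\theta]}\frac{\nu(ds)}{(1+\theta t)(1+st)},\tag{3.2}$$
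*where $0\le\theta<\infty$ and $\nu$ is a finite positive measure on $[0,\theta]$.*

*Conversely, for every such $(\theta,\nu)$ and $B$ large enough, there is a sequence of penalties, allowed to depend on $x^0$, whose MAP estimates have these limits in probability.*

*Proof.* See Appendices B and D.

The pair $(\theta,\nu)$ is unique when $\sigma>0$ and $\mu$ has infinite support (Appendix C.3).

### 3.1 Replica symmetric and symmetry breaking forms

We say that (3.2) has *RS form* if $\nu$ is concentrated at $\theta$, and *$k$-step form* if it consists of $k$ further atoms. Section 4 matches these names with [1]. The part of the MSE due to the rest of $\nu$ is
$$p=\int\mu(dt)\int_{[0,\theta)}\frac{\nu(ds)}{(1+\theta t)(1+st)}.\tag{3.3}$$
Averaging near-optimal reconstructions can remove this part.

**Proposition 2.** *At a non-interpolating limit point, $(\theta,\nu)$ can be chosen so that the following also hold.*

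1. *For every $\varepsilon>0$, along a further subsequence and with probability tending to one, some convex combination of $\varepsilon$-minimizers has MSE at most $P_0-p+\varepsilon$.*
2. *If the penalties are convex, then (3.2) has RS form.*

*Proof.* See Appendix B.

### 3.2 The MSE from one reconstruction

From $(A,y,x)$ and $\sigma$, compute
$$\alpha=e_0m_2-e_1m_1,\qquad\lambda=e_2m_1-e_1m_2,\qquad G=(\alpha J+\lambda I)^{-1},$$
and
$$\boxed{\ \widehat{\mathrm{MSE}}=\frac{\|x\|^2}{N}-\frac{\|y\|^2-\sigma^2M}{\operatorname{tr}K}+2\big(e_0e_2-e_1^2+\sigma^2\alpha\big)\frac{\operatorname{tr}G}{N}\ }\tag{3.4}$$
The middle term is the usual moment estimate of $\rho$. The next bound holds at finite $N$, and its constant does not depend on the penalty.

**Proposition 3.** *In the setting of Section 2.1, fix $\varepsilon\in[0,1]$. There is $C=C(B)$ such that, with probability at least $1-C/N$, every $\varepsilon$-minimizer for which $G$ exists and $\|G\|\le N$ satisfies*
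$$\big|\widehat{\mathrm{MSE}}-P_0\big|\le C\,(1+\|G\|)\Big(\sqrt\varepsilon+\Big(\frac{\log N}{N}\Big)^{1/4}\Big).$$

*Proof.* See Appendix C.

### 3.3 The macroscopic variables from one reconstruction

Put
$$V_{\theta,\nu}(t)=\int\frac{1+\theta t}{1+st}\,\nu(ds),\qquad \hat\theta=\max(\alpha/\lambda,0),\qquad U_k=\frac{r^TK^k(I+\hat\theta K)^2r}{N}-\sigma^2m_k.$$
Let $\hat\nu$ minimize
$$\sum_{k\ge0}(2B)^{-2k}\Big(U_k-\frac1N\operatorname{tr}\big[K^{k+1}V_{\hat\theta,\nu}(K)\big]\Big)^2\tag{3.5}$$
over positive measures $\nu$ on $[0,\hat\theta]$. This is a nonnegative least squares problem.

**Proposition 4.** *In the large system limit, suppose that $\sigma,\rho>0$ and that $\mu_+$ is not a point mass. Fix $\kappa>0$ and let $\Omega_N=\{\|r\|^2\ge\kappa N,\ |e_0|\ge\kappa\}$.*

1. *On $\Omega_N$, the norm $\|G\|$ is bounded in probability. Hence the error of (3.4) on $\Omega_N$ is $O_P\big(\sqrt{\varepsilon_N}+(\log N/N)^{1/4}\big)$.*
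2. *Suppose also that $Z_N$ converges in probability to a constant and $\Pr(\Omega_N)\to1$. Then $\hat\theta\to\theta$ in probability. The statistic $U_1m_1-U_0m_2$ tends to zero if (3.2) has RS form, and to a positive number otherwise. If $\mu$ has infinite support, then $\hat\nu\to\nu$ weakly in probability.*

*Proof.* See Appendix C.

Three cases are excluded, and each can be recognized from the data. None of the exclusions can be dropped.

**Proposition 5.** *In the large system limit, let $\sigma,\rho>0$, $x^0\sim\mathcal N(0,\rho I)$, and let $B$ be large enough. In each case below there are two MAP estimators for which $(A,y,\hat x)$ has exactly the same law, but whose MSEs converge to different constants:*

1. *$e_0\to0$, with a non-vanishing residual;*
2. *$r=0$;*
3. *$K=I$, with both the residual and $e_0$ non-vanishing.*

*The penalties may be random and depend on $x^0$, but they are independent of $(O,w)$.*

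*Proof.* See Appendix D.

## 4 Particular Example: The Zero-Norm and LASSO Estimators

As in [1], let $A$ have independent $\mathcal N(0,1/M)$ entries and let $x^0$ be Bernoulli–Gaussian. Then $\mu$ is the Marchenko–Pastur law, which has infinite support.

### 4.1 Mean square error analysis

Take $f=\gamma\|x\|_0$ and $\sigma>0$. The normal equations on the selected support give $y^Tr=\|r\|^2$. So (3.4) is consistent for the zero-norm estimator whenever $\|\hat x\|^2/N$ is bounded and $\|r\|^2/M$ stays away from $0$ and $\sigma^2$. This holds however replica symmetry is broken.

These conditions are met, for instance, for every sufficiently large constant $\gamma$. Comparison with $x=0$ bounds the support size by $\|y\|^2/(2\gamma)=O(N/\gamma)$, and the restricted isometry property then bounds $\|\hat x\|^2/N$. For a fixed support $S$, the squared residual has the law of $(\sigma^2+\|x^0_{S^c}\|^2/M)\chi^2_{M-|S|}$. A union bound over small supports keeps $\|r\|^2/M$ above $\sigma^2$ by a constant.

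### 4.2 Replica symmetry breaking analysis

Put $b(s)=\int s(1+st)^{-1}\mu(dt)$. The R-transform of $\mu$ satisfies
$$b(s)R(-b(s))=\int\frac{st}{1+st}\,\mu(dt).\tag{4.1}$$
Take $\sigma=0$ and $\nu=\tau\delta_\theta+a\delta_s$ with $s<\theta$. Define
$$b_1=b(s),\qquad\mu_1=\frac{\theta-s}{a},\qquad p_1=p,\qquad q_1=\tau\,b'(\theta).$$
Then $\bar b:=b(\theta)=b_1+\mu_1p_1$, and the MSE is $q_1+p_1$. Partial fractions in (3.2), together with (4.1) and its derivative, give
$$P_1=\Big(q_1+p_1+\frac{b_1}{\mu_1}\Big)R(-\bar b)-\frac{b_1}{\mu_1}R(-b_1)-q_1\bar b\,R'(-\bar b).\tag{4.2}$$

This is the common expression in Propositions 3 and 4 of [1] at $\sigma_u=1$, except that the last term is printed there with a plus sign. The minus sign is the one that reduces to Proposition 2 of [1] when $p_1=0$. Thus the expression does not involve the penalty because it is one moment of (3.2). For the LASSO on $\mathbb R^N$, our Proposition 2 gives $p_1=0$.

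## 5 Conclusion

Under the assumptions of Section 2, rotational invariance and near-optimality alone force the error spectrum of a non-interpolating MAP estimator to have the form (3.2). Outside three degenerate cases, one noisy reconstruction reveals its MSE. For an infinite limiting spectrum it also reveals $\nu$, whose part below $\theta$ certifies a gain from averaging near-optimal solutions.

We have not computed $\nu$ from the penalty and the signal law. Weak convergence of $\hat\nu$ does not decide the exact number of breaking steps. We also do not know whether the exponent $1/4$ in Proposition 3 is optimal.

## Appendix A: Important Definitions and Tools

### A.1 Concentration

If $F$ is $L$-Lipschitz on $SO(n)$ in the Hilbert–Schmidt norm, then under Haar measure
$$\Pr(|F-\mathbb EF|>u)\le2e^{-c(n-2)u^2/L^2},$$
with $c$ an absolute constant [15, Theorem 5.17].

We also use Gaussian concentration and the Hanson–Wright inequality [16]. The latter controls quadratic and bilinear forms of bounded operator norm in independent standard Gaussian vectors and uniform vectors of length $\sqrt N$. Divided by $N$, such a form is within $C\sqrt{\log N/N}$ of its mean with probability $1-O(N^{-10})$.

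### A.2 Operator monotone functions

Loewner's theorem [17] states that a $C^1$ function $V$ on an open interval is operator monotone if and only if all matrices
$$\Big(\frac{V(t_i)-V(t_j)}{t_i-t_j}\Big)_{i,j},\qquad\text{with diagonal entries }V'(t_i),$$
are positive semidefinite. Pointwise limits preserve operator monotonicity.

Every nonnegative operator monotone function on $(0,\infty)$ has the form
$$u\mapsto\int_{[0,1]}\frac{u}{1-a+au}\,m(da)\tag{A.1}$$
for a finite positive measure $m$ [18].

## Appendix B: Proof of Proposition 1 (Direct Part) and Proposition 2

We construct a Gibbs measure on near-minimizers that has nearly the prescribed statistics. Integration by parts on the orthogonal group then identifies a matrix of divided differences with a Gram matrix. Such integration by parts is standard. Combining Gaussian integration by parts with a self-averaging field term is the idea behind the Ghirlanda–Guerra identities [19].

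Fix the limit point $(P_k,W_k)$ and its subsequence. We pass to further subsequences freely. Fix a large integer $j$ and put $\eta=1/j$. We first let $N\to\infty$ and then $j\to\infty$. Constants $C$ do not depend on $j$ or $N$.

### B.1 A localized Gibbs measure

By the singular value decomposition, we may take $A_0=[\operatorname{diag}(\sqrt{t_i})\ \ 0]$, with $t_i=0$ for $i>M$. Changing the sign of the last row of $O$ does not change $A$, so we may take $O$ Haar on $SO(N)$. Extend $w$ to $g\sim\mathcal N(0,I_N)$ and put $v=O(x-x^0)$. Dropping a constant,
$$\mathcal H=\sum_i\big(\tfrac12t_iv_i^2-\sigma\sqrt{t_i}\,g_iv_i\big)+f(x).$$

Partition the coordinates into finitely many blocks $a$, with limiting proportions $n_a>0$ and labels $t_a$.

- *Bulk blocks* partition $\{1,\dots,M\}$. Each label $t_a\in[1/B,B]$ is within $\eta$ of all eigenvalues in its block.
- Among the other coordinates there is one *test block* for each of the first $j$ nonzero rationals $q$ in a fixed enumeration. Their common proportion $n_*$ satisfies $n_*(j+1)\sum_q(1+|q|)\le\eta$.
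- The remaining coordinates form block $0$, with $n_0\ge(1-m_0)/2$.

The test blocks and block $0$ have label $t_a=0$. Define
$$R_a(v,v')=\frac1{|a|}\sum_{i\in a}v_iv_i',\qquad\phi_a=R_a(v,v),\qquad\ell_a=R_a(g,v),$$
$$\Delta^2=\sum_{k\ge0}(2B)^{-2k}\Big[\Big(\sum_an_at_a^k\phi_a-P_k\Big)^2+\Big(\sum_an_a\sigma t_a^{k+1/2}\ell_a-W_k\Big)^2\Big].$$
Take a smooth $\vartheta$ with $0\le\vartheta'\le1$, equal to the identity on $[0,j]$ and constant on $[j+1,\infty)$. Put
$$\frac{\mathcal H_1}N=\sum_an_a\Big(\frac{t_a\phi_a}2-(\sigma\sqrt{t_a}+\eta)\ell_a\Big)+\Delta^2+\frac{n_*}2\sum_qq\,\vartheta(\phi_q)+\frac fN.$$
On the event $\|g\|^2\le2N$, we have $\mathcal H_1=\mathcal H+N\Delta^2+O(\eta N)$ uniformly on $\mathcal B$.

Partition $\mathcal B$ into at most $e^{LN}$ cells of diameter at most $\eta\sqrt N$, where $L=L(\eta)$. In each cell where $f\not\equiv\infty$, choose a point at which $f$ is within $\eta N$ of its infimum on the cell. These points form a deterministic finite set $S$. All Gibbs measures below are on $S$, at the fixed inverse temperature $\beta=L/\eta$.

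On $\|g\|^2\le2N$, the minima and log-partition functions used here, divided by $N$, are Lipschitz in $(O,g/\sqrt N)$ with constants independent of $N$. They therefore concentrate.

By the definition of a limit point, the point of $S$ in the cell of $\hat x$ shows that
$$\min_S\mathcal H_1\le\inf_{\mathcal B}\mathcal H+C\eta N$$
with probability bounded below. By concentration this holds with probability tending to one, after enlarging $C$. The choice of $\beta$ now gives, with probability tending to one,
$$\text{all but exponentially small Gibbs mass lies on }C\eta\text{-minimizers with }\Delta^2\le C\eta.\tag{B.1}$$

We localize once more. Along a subsequence, $o=(\phi_a,\ell_a)_a$ converges in law under the averaged Gibbs measure of $\mathcal H_1$. Choose $\zeta$ in the support of the limit and set
$$\mathcal H_2=\mathcal H_1+N|o-\zeta|^2.$$
For every $u>0$ there is $c>0$ such that the ratio of partition functions satisfies $1\ge\mathcal Z_2/\mathcal Z_1\ge ce^{-\beta Nu^2}$ with probability at least $c$. Concentration gives $N^{-1}\log(\mathcal Z_2/\mathcal Z_1)\to0$ in probability.

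It follows that (B.1) also holds for the Gibbs measure $\langle\cdot\rangle$ of $\mathcal H_2$, and that
$$\langle\mathbf 1\{|o-\zeta|>u\}\rangle\le(\mathcal Z_1/\mathcal Z_2)e^{-\beta Nu^2}\to0.$$
All moments of $o$ are bounded, so $o\to\zeta$ in every $L^k$ under $\mathbb E\langle\cdot\rangle$. From now on $\phi_a,\ell_a$ denote these constant limits.

The function $\mathcal H_2-f$ depends only on $o$. For $i\in a$, its derivatives have the form
$$\partial_{v_i}(\mathcal H_2-f)=\tilde D_a(o)v_i-h_a(o)g_i,\qquad\partial_{g_i}(\mathcal H_2-f)=-h_a(o)v_i.$$
The coefficients converge in every $L^k$ to constants $\tilde D_a,h_a$. The second localization contributes nothing to these constants, since its gradient vanishes at $\zeta$.

Put $D_a=\tilde D_a-\tilde D_0$. Since $\Delta\le C\sqrt\eta$,
$$\begin{aligned}&\text{bulk blocks:}&&D_a=t_a+O(\sqrt\eta),&&h_a=\eta+\sigma\sqrt{t_a}\,(1+O(\sqrt\eta)),\\&\text{test blocks:}&&D_q=q\,\vartheta'(\phi_q),&&h_q=\eta,\\&\text{block }0:&&D_0=0,&&h_0=\eta.\end{aligned}\tag{B.2}$$
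In particular, every $h_a$ is positive.

### B.2 Three identities

For two Gibbs samples $v,v'$, let $\omega_a=\frac12R_a(v-v',v-v')$. Along a subsequence define
$$\chi_a=\lim\beta\,\mathbb E\langle\omega_a\rangle,\qquad\Gamma_{ab}=\lim\beta\,\mathbb E\langle\omega_a\omega_b\rangle.$$
We have $\omega_a=\phi_a-R_a(v,v')+o(1)$ and $0\le\omega_a\le2\phi_a+o(1)$. Hence
$$\Gamma\succeq0,\qquad0\le\Gamma_{ab}\le2\phi_b\chi_a.\tag{B.3}$$
Gaussian integration by parts gives the first identity,
$$\ell_a=h_a\chi_a.\tag{B.4}$$

Take $i\in a$ and $l\in b$ with $a\ne b$, and let $X=v_l\partial_{v_i}-v_i\partial_{v_l}$. This is the derivative along a left rotation of $O$, which does not affect $f(x)$. Haar invariance gives
$$\mathbb E\langle XF\rangle=\beta\,\mathbb E\big\langle(F(v)-F(v'))\,X\mathcal H_2(v)\big\rangle.\tag{B.5}$$
We average (B.5) over $i\in a$ and $l\in b$. Each term is then a product of block overlaps and coefficients. As $\beta$ is fixed, the coefficients may be replaced by their limits, so that
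$$X\mathcal H_2=(D_a-D_b)v_iv_l-h_ag_iv_l+h_bg_lv_i.$$

With $F=g_iv_l$ we obtain $-\ell_a=\big((D_a-D_b)\ell_a-h_a\big)\chi_b$. Using (B.4) and dividing by $h_a$ gives
$$\chi_b-\chi_a=(D_a-D_b)\chi_a\chi_b.\tag{B.6}$$

With $F=v_iv_l$, use $\phi_a\phi_b-R_aR_b=\phi_a\omega_b+\phi_b\omega_a-\omega_a\omega_b+o(1)$. This gives
$$\phi_b-\phi_a=(D_a-D_b)(\phi_a\chi_b+\phi_b\chi_a-\Gamma_{ab})-(h_a^2-h_b^2)\chi_a\chi_b.\tag{B.7}$$

Put $\theta_j=\chi_0$ and $T_a=1+\theta_jD_a$. By (B.6), $\chi_aT_a=\theta_j$. Thus $T_a>0$, also when $\theta_j=0$, and
$$\chi_a=\theta_j/T_a,\qquad\ell_a=\theta_jh_a/T_a.$$
Define $V_a=T_a^2(\phi_a-\ell_a^2)$, which is nonnegative by Cauchy–Schwarz. Multiplying (B.7) by $T_aT_b$ and rearranging gives the key identity
$$V_a-V_b=(D_a-D_b)\,T_aT_b\,\Gamma_{ab}.\tag{B.8}$$
Taking $b=0$ and using (B.3),
$$V_a\le\phi_0\big(1+2\theta_j\max(D_a,0)\big),\qquad\phi_0\le4B/n_0\le C.\tag{B.9}$$

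### B.3 The limit $j\to\infty$

Suppose $\theta_j\to\infty$ along a subsequence. By (B.2) and (B.9), $\sqrt{t_a}\,\ell_a\to\sigma$ and $\phi_a-\ell_a^2\to0$ uniformly over bulk blocks. But
$$\sigma^2m_0-2W_0+P_1=\sum_{\rm bulk}n_a\big[(\sigma-\sqrt{t_a}\,\ell_a)^2+t_a(\phi_a-\ell_a^2)\big]+O(\sqrt\eta),$$
which contradicts non-interpolation. So we may assume $\theta_j\to\theta<\infty$. Let $I=(-1/\theta,\infty)$, with $I=\mathbb R$ if $\theta=0$.

Consider blocks whose $D_a$ lies in a fixed compact subinterval of $I$. By (B.9) and (B.3), the numbers $V_a$, $\phi_a$ and $T_aT_b\Gamma_{ab}$ are bounded on these blocks uniformly in $j$.

This applies to each fixed test block with $q\in I$, because $D_q$ lies between $0$ and $q$. Hence $\phi_q<j$, and so $D_q=q$, for large $j$. By (B.8), the maps $D_a\mapsto V_a$ are uniformly Lipschitz on compact subintervals. Along a subsequence they converge locally uniformly to a continuous function $V\ge0$ on $I$.

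The matrix $(T_aT_b\Gamma_{ab})$ is positive semidefinite. By (B.8) and density of the rationals, each compact subinterval therefore has a constant $C'$ with the following property. For distinct nodes in it, the matrix with the divided differences of $V$ off the diagonal and $C'$ on the diagonal is positive semidefinite.

By averaging over translates, a mollification $\tilde V$ of $V$ has the same property on a slightly smaller interval. Replace each node $t_i$, with coefficient $c_i$, by $m$ distinct nodes with coefficients $c_i/m$, and let these tend to $t_i$. We obtain
$$\sum_{i\ne l}c_ic_l\frac{\tilde V(t_i)-\tilde V(t_l)}{t_i-t_l}+\sum_ic_i^2\Big[\Big(1-\frac1m\Big)\tilde V'(t_i)+\frac{C'}m\Big]\ge0.$$
Let $m\to\infty$. By Loewner's theorem $\tilde V$ is operator monotone, and hence $V$ is operator monotone on $I$.

If $\theta>0$, apply (A.1) with $u=1+\theta t$ and $s=a\theta$. It gives $V=V_{\theta,\nu}$. If $\theta=0$, then (B.3) and (B.8) show that $V$ is constant, and we take $\nu=V\delta_0$. In both cases
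$$\inf_IV=\nu(\{\theta\}).\tag{B.10}$$

The test blocks carry negligible mass. Indeed, $\phi_q>j+1$ would give $D_q=0$, and then $\phi_q=\phi_0\le C$ by (B.7). This is impossible for large $j$, so $\sum_qn_*\phi_q\le\eta$.

On the other blocks,
$$\phi_a=\frac{\theta_j^2h_a^2+V_a}{T_a^2},\qquad\ell_a=\frac{\theta_jh_a}{T_a}.$$
Insert these in $\Delta^2\le C\eta$ and let $j\to\infty$. This proves (3.1) and (3.2). ∎

### B.4 Proof of Proposition 2

Return to fixed $j$. Let $g^1,g^2$ be two copies of $\sqrt{1-\eta^2}\,g+\eta g'$, made with independent standard Gaussian vectors $g'$. Their correlation is $\varrho=1-\eta^2$.

Draw $v^1,v^2$ from the Gibbs measures of $\mathcal H_2$ with these fields and the same $O$. All the preceding results apply to each copy. With probability tending to one, each sample is also a $C\eta$-minimizer for the original noise. Put
$$c_a=\lim\mathbb E\langle R_a(v^1,v^2)\rangle\le\phi_a.$$

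The vector $g^2-\varrho g^1$ is independent of $(O,g^1)$. Hence $R_a(g^2,v^1)\to\varrho\ell_a$, and $R_a(g^1-\varrho g^2,v^1)\to(1-\varrho^2)\ell_a$. Multiply the latter overlap by $R_b(v^1,v^2)$ and integrate by parts in $g^1$, given $g^2$. Dividing by $(1-\varrho^2)h_a$ gives
$$\beta\,\mathbb E\big\langle\omega_a(v^1,v^{1\prime})\,R_b(v^1,v^2)\big\rangle\to\chi_ac_b,\tag{B.11}$$
where $v^{1\prime}$ is a second sample from the first system.

Now apply Haar invariance to $\mathbb E\langle v_i^1v_l^2\rangle$ and average over $i\in a$, $l\in b$. There is one covariance term for each system. By (B.11), these terms tend to
$$(D_a-D_b)\chi_ac_b+\varrho h_b^2\chi_a\chi_b\qquad\text{and}\qquad(D_a-D_b)\chi_bc_a-\varrho h_a^2\chi_a\chi_b.$$
Their sum equals $c_b-c_a$. This is (B.7) with $\phi,h^2,\Gamma$ replaced by $c,\varrho h^2,0$. As in (B.8), it follows that
$$\tau_j:=T_a^2(c_a-\varrho\ell_a^2)$$
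does not depend on $a$. Using $c_q\le\phi_q$ on the test blocks and (B.10), we get $\limsup_j\tau_j\le\nu(\{\theta\})$. For $k=0,1$ we conclude that
$$\liminf_j\sum_an_at_a^k(\phi_a-c_a)\ge\int t^k\,\frac{V(t)-\nu(\{\theta\})}{(1+\theta t)^2}\,\mu(dt).\tag{B.12}$$
For $k=0$ the right side is $p$.

Consider the conditional law of the first sample given $(O,g)$, restricted to $C\eta$-minimizers. The restriction removes mass $o_P(1)$. Let $\bar x$ be its barycenter. The expected MSE of $\bar x$ tends to $\sum_an_ac_a$, which is at most $P_0-p+\varepsilon/2$ for large $j$. By Markov's inequality, its MSE is at most $P_0-p+\varepsilon$ with probability bounded below.

To raise this probability, take the infimum of
$$\frac1N\Big(\max_i\mathcal H(x_i)-\inf_{\mathcal B}\mathcal H\Big)$$
over finite families in $\mathcal B$ whose convex hull contains a point of MSE at most $P_0-p+\varepsilon$. This collection of families is deterministic, so the infimum is Lipschitz and concentrates. It is at most $C\eta$ with probability bounded below. Choosing $C\eta<\varepsilon$ proves part 1.

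If $f$ is convex, then $\mathcal H(\bar x)$ is at most the conditional mean of $\mathcal H(x)-\frac12\|A(x-\bar x)\|^2$. Since $\bar x\in\mathcal B$, this gives $\sum_an_at_a(\phi_a-c_a)\le C\eta$. By (B.12) with $k=1$, we get $\nu([0,\theta))=0$. ∎

## Appendix C: Proof of Propositions 3 and 4

Write $(a,b)=a^Tb/N$, and measure lengths in this inner product. Choose a deterministic unit vector $\xi_0$ with $x^0=\sqrt\rho\,\xi_0$. Put
$$\xi=O\xi_0,\quad v=O(x-x^0),\quad D=A_0^TA_0,\quad u=\sigma A_0^Tw,\quad z=A_0^Tr=u-Dv.$$
In this appendix $\eta=\sqrt\varepsilon+(\log N/N)^{1/4}$. We work on the event $\|w\|^2\le2N$.

### C.1 A determinant that vanishes

**Lemma.** *Let $a_1,a_2,a_3$ be functions of $(\xi,w)$ of length $O(1)$. With probability $1-O(N^{-10})$, for every $\varepsilon$-minimizer, the matrix with rows $\big((a_i,z),(a_i,v),(a_i,\xi)\big)$ has determinant $O(\eta)$.*

*Proof.* Condition on $\xi$, $w$ and $\det O$. This fixes $y$, and the remaining randomness is a Haar rotation of $\xi^\perp$.

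Take an orthonormal basis $a,b,c$ of a three-dimensional space containing the $a_i$, with $a,b\perp\xi$. The determinant is a bounded multiple of
$$E=(a,v)(b,z)-(b,v)(a,z).$$

Let $R_t$ be the rotation through angle $t$ in the plane of $a,b$. Then $R_tO$ has the same conditional law as $O$. The function
$$\Phi(O)=\frac1N\inf_{x\in\mathcal B}\big\{\tfrac12\|y-A_0Ox\|^2+f(x)\big\}$$
is $C$-Lipschitz. By Appendix A.1, with the required probability,
$$\Phi(R_{\pm\eta}O)\ge\Phi(O)-C\sqrt{\log N/N}.$$
On the other hand, use the $\varepsilon$-minimizer as a trial point. Taylor expansion of the quadratic term gives
$$\Phi(R_tO)\le\Phi(O)+\varepsilon-tE+Ct^2.$$
Taking $t=\pm\eta$ gives $|E|\le C\eta$. ∎

### C.2 Proof of Proposition 3

Use the test vectors $A_0^TK^ky$. Since $A_0v=\sigma w-r$, their rows are
$$\big(e_{k+1}+\sigma^2m_{k+1},\ -e_k,\ \sqrt\rho\,m_{k+1}\big)+O\big(\sqrt{\log N/N}\big).\tag{C.1}$$
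Take $k=0,1$. As third test vector take $\tilde G\xi$, where $\tilde G=(\alpha D+\lambda I)^{-1}=OGO^T$. Its row is
$$\big(-(\xi,\tilde GDv),\ (\xi,\tilde Gv),\ \operatorname{tr}G/N\big)+O\big(\|G\|\sqrt{\log N/N}\big).\tag{C.2}$$

This vector depends on $x$ through $(\alpha,\lambda)\in[-C,C]^2$, so we use a grid of mesh $N^{-4}$. Apply the lemma, after division by $\|\tilde G\|$, and Appendix A.1 at every grid point with $\|\tilde G\|\le2N$. There are $O(N^8)$ such points. When $\|G\|\le N$, moving to the nearest grid point changes $\tilde G$ by $O(N^{-2})$. Hence, with probability $1-O(1/N)$, (C.2) holds and the determinant is $O((1+\|G\|)\eta)$ for all the $x$ considered.

By (C.1), the cofactors of the third row are, up to $O(\sqrt{\log N/N})$,
$$-\sqrt\rho\,\alpha,\qquad\sqrt\rho\,\lambda,\qquad e_0e_2-e_1^2+\sigma^2\alpha.$$
Since $\tilde G(\alpha D+\lambda I)=I$, expansion along that row gives
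$$\sqrt\rho\,(\xi,v)+(e_0e_2-e_1^2+\sigma^2\alpha)\frac{\operatorname{tr}G}N=O\big((1+\|G\|)\eta\big).$$
Finally, $P_0=\|x\|^2/N-\rho-2\sqrt\rho\,(\xi,v)$ and
$$\frac{\|y\|^2-\sigma^2M}{\operatorname{tr}K}=\rho+O\big(\sqrt{\log N/N}\big).$$
Together these prove the bound. ∎

### C.3 Proof of Proposition 4

Consider a non-interpolating limit point with $e_0\ne0$. Put
$$\pi_k=\int\frac{t^{k+1}}{1+\theta t}\,\mu(dt),\qquad\text{so that}\qquad m_{k+1}=\pi_k+\theta\pi_{k+1}.$$
By (3.1), the row of the test vector $u$ at this point is
$$(\sigma^2m_1-W_1,\ W_0,\ 0)=\sigma^2\pi_0\,(1,\theta,0).$$
Apply the lemma to this row and to rows $0$ and $k$ of (C.1). Since $\sigma,\rho>0$, we get
$$e_k+\theta e_{k+1}=c\,m_{k+1}\quad\text{for all }k,\qquad c=(e_0+\theta e_1)/m_1.$$

At finite $N$, the $e_k$ are moments of signed measures on $[0,B]$ with bounded total variation. So their limits are moments of a finite signed measure $e$. The last display says that $(1+\theta t)\,e(dt)=c\,t\,\mu(dt)$. Hence $e_k=c\pi_k$, with $c\ne0$. Substitution gives
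$$\lambda=c(\pi_0\pi_2-\pi_1^2),\qquad\alpha=\theta\lambda.$$
Since $\mu_+$ is not a point mass, $\lambda\ne0$. Thus $\min_{t\in[0,B]}|\alpha t+\lambda|=|\lambda|>0$.

If part 1 failed, a subsequential limit law of $Z_N$ would charge the closed set where the residual power and $|e_0|$ are at least $\kappa$ and this minimum is zero. A point of its support in that set would be a limit point, which is a contradiction. Proposition 3 now gives the rate.

For part 2, we have just shown that $\hat\theta\to\theta$. Also,
$$r^TK^kr/N=\sigma^2m_k-2W_k+P_{k+1}+o_P(1).$$
By (3.1) and (3.2), it follows that $U_k\to\int t^{k+1}V_{\theta,\nu}(t)\,\mu(dt)$.

The limit of $U_1m_1-U_0m_2$ is therefore $m_1^2$ times the covariance of $t$ and $V_{\theta,\nu}(t)$ under $t\,\mu(dt)/m_1$. The function $V_{\theta,\nu}$ is constant in the RS form and strictly increasing otherwise. This proves the claim about the statistic.

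Suppose $\mu$ has infinite support. The limits of the $U_k$ determine $V_{\theta,\nu}$ on a set with an accumulation point. They therefore determine the analytic function $\int(1+st)^{-1}\nu(ds)$, whose Taylor coefficients at $t=0$ determine $\nu$. As $W_0$ is strictly increasing in $\theta$ when $\sigma>0$, the same argument proves the uniqueness stated after Proposition 1.

The minimum of (3.5) tends to zero, as the image of $\nu$ under $s\mapsto\min(s,\hat\theta)$ shows. The term $k=0$ bounds the mass of $\hat\nu$, because $V_{\hat\theta,\hat\nu}(t)\ge\hat\nu([0,\hat\theta])$ for $t\ge0$. Weak compactness and uniqueness give $\hat\nu\to\nu$. ∎

## Appendix D: Proof of Proposition 1 (Converse) and Proposition 5

### D.1 Penalties with a prescribed error spectrum

The construction is a Ruelle cascade [20]. With one level it is the Gumbel perturbation that turns minimization into sampling [21].

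Fix $(A,y)$ and put $Q(x)=\frac12\|y-Ax\|^2$. Define
$$F_\theta(c)=\min_x\Big\{Q(x)+\frac{\|x-c\|^2}{2\theta}\Big\},\qquad\Pi_\theta(c)=(I+\theta J)^{-1}(c+\theta A^Ty),$$
so that $\Pi_\theta(c)$ is the minimizer. For $\theta=0$, the quadratic penalty means the constraint $x=c$.

Say that a random penalty $f$ has *type* $(\theta,\Sigma,\bar\beta)$ if the following hold for every $(A,y,c)$.

- The function $Q(x)+f(x-c)$ has an almost surely unique minimizer, with law $\mathcal N(\Pi_\theta(c),\Sigma(J))$.
- Its minimum is $F_\theta(c)+Y$, where $Y$ is independent of the minimizer and its law does not depend on $c$.
- $\mathbb Ee^{-\beta Y}<\infty$ for $0<\beta<\bar\beta$.

Taking $Q=0$ shows that such an $f$ is bounded below. The penalty $\|x\|^2/(2\theta)$ has type $(\theta,0,\infty)$.

Given $f$ of type $(\theta,\Sigma,\bar\beta)$, choose $\theta'>\theta$ and $0<\beta<\bar\beta$. Let $(b_i,E_i)$ be a Poisson process with intensity $\mathcal N\big(0,\frac{\theta'-\theta}\beta I\big)\otimes e^{\beta E}dE$. With independent copies $f_i$ of $f$, put
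$$f'(x)=\inf_i\{E_i+f_i(x-b_i)\}.$$

Branch $i$ has minimum $E_i+F_\theta(c+b_i)+Y_i$. The pairs consisting of $b_i$ and this minimum form a Poisson process with the product intensity
$$\mathbb E[e^{-\beta Y}]\;e^{-\beta F_\theta(c+b)}\,\mathcal N\big(0,\tfrac{\theta'-\theta}\beta I\big)(db)\otimes e^{\beta E}dE.$$
So the winning $b$ has the tilted Gaussian law and is independent of the winning value. The integral over $b$ is $e^{-\beta F_{\theta'}(c)}$ times a factor independent of $c$. Thus the winning value is $F_{\theta'}(c)+Y'$, where $e^{\beta Y'}$ is exponentially distributed with a rate independent of $c$.

The Hessian of $F_\theta$ is $J(I+\theta J)^{-1}$. Completing the square shows that $\Pi_\theta(c+b)$, at the winning $b$, has mean $\Pi_{\theta'}(c)$ and covariance
$$\frac{\theta'-\theta}{\beta}(I+\theta J)^{-1}(I+\theta'J)^{-1}.$$
Therefore $f'$ has type $(\theta',\Sigma',\beta)$, where
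$$\Sigma'(t)=\Sigma(t)+\frac1\beta\Big(\frac{\theta'}{1+\theta't}-\frac\theta{1+\theta t}\Big).$$

Now let $\nu=\tau\delta_\theta+\sum_{l=1}^ka_l\delta_{s_l}$, with $\theta=s_0>s_1>\dots>s_k\ge0$ and $a_l>0$. Define
$$\frac1{\beta_l}=\sum_{i\ge l}\frac{a_i}{\theta-s_i},$$
so that $\beta_1<\dots<\beta_k$. Start from $\|x\|^2/(2s_k)$. For $l=k,\dots,1$, pass from $s_l$ to $s_{l-1}$ with parameter $\beta_l$. The sums telescope to
$$\Sigma(t)=\sum_{l=1}^k\frac{a_l}{(1+\theta t)(1+s_lt)}.\tag{D.1}$$

Center the penalty at $c=x^0+\sqrt\tau\,g$, with $g$ an independent standard Gaussian vector. Given $A$ and $w$, the error is Gaussian with mean $\theta\sigma(I+\theta J)^{-1}A^Tw$ and covariance $\tau(I+\theta J)^{-2}+\Sigma(J)$. This gives (3.1) and (3.2).

For general $\nu$, use finitely supported measures on $[0,\theta]$ that converge weakly to $\nu$ as $N\to\infty$. By Fubini's theorem, deterministic realizations of the penalties can be chosen with the same limits in probability. ∎

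### D.2 Proof of Proposition 5

*Case 1.* The first penalty is the constraint $x=x^0$. Its MSE is zero, its residual is $\sigma w$, and $e_0\to0$.

The second is the penalty of D.1 with center $0$, $\theta=\rho/\sigma^2$ and $\nu=\rho\delta_0$. Its minimizer has law $\mathcal N(\Pi_\theta(0),\rho(I+\theta J)^{-1})$, which is the posterior law of $x^0$. So $(A,y,\hat x)$ has the same law for both. The second MSE tends to $2\rho\int(1+\theta t)^{-1}\mu(dt)>0$.

*Case 2.* Take $f=0$, and let $\mathsf P$ be the projection onto the null space of $A$. The minimizers $A^TK^{-1}y\pm\mathsf Px^0$ give the same law, because given $A$ the vector $\mathsf Px^0$ is symmetric and independent of $y$. Their limiting MSEs differ by $4\rho(1-m_0)$.

*Case 3.* Choose $0<\theta<\rho/\sigma^2$ and put $a=\theta(\rho+\sigma^2)/(1+\theta)<\rho$. The first penalty is the constraint
$$x=(a/\rho)x^0+\sqrt{a-a^2/\rho}\;g.$$
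The second is the penalty of D.1 with center $0$ and $\nu=a\delta_0$.

For both, given $A$, the pair $(y,\hat x)$ is centered Gaussian with $\operatorname{Cov}(\hat x)=aI$ and $\operatorname{Cov}(y,\hat x)=aA$. So the laws agree. Moreover $e_0\to m_0(\rho-a)>0$ and $\|r\|^2/N\to m_0(\rho+\sigma^2-a)>0$.

The limiting MSEs are $\rho-a$ and $\rho+a-2m_0\rho\theta/(1+\theta)$. They differ because $a>m_0\rho\theta/(1+\theta)$. ∎
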